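\documentclass[11pt,oneside]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem*{question}{Question}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\mc}{\mathcal}

\begin{document}

\title{Natural exponential families whose reduction function\\ is proportional to the variance function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a natural exponential family with quadratic variance function $V$, the plug-in estimator $V(\xi)$ of the variance has expectation $cV$ for a constant $c$, so that $V/c$ is a reduction function when $c>0$. We ask whether this property characterizes the quadratic families. The answer depends on $c$, and it changes at a constant $c_*\approx5.32$ defined by an equation for the gamma function. For $c<c_*$ the property forces $V$ to be quadratic, provided $V(u)/u^2$ has a finite or infinite limit at each infinite end of the mean domain. This proviso is not needed when $c$ is below an absolute constant $c_0>1$. For every $c>c_*$ there is a continuum of infinitely divisible families on the nonnegative integers that have the property, satisfy the proviso, and are not quadratic.

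\medskip
\noindent\textit{Keywords}: Bessel's correction, natural exponential family, reduction function, variance function.

\noindent\textit{MSC 2020 subject classifications}: Primary 62E10; Secondary 60E07, 62F10.
\end{abstract}

\section{Introduction}

Let $\xi$ follow a natural exponential family (NEF) $\mc F$ with mean domain $U$ and variance function (VF) $V$, and let $\E_u$ denote expectation under the member with mean $u$. Following \cite{Chen}, a function $\varphi$ is a reduction function (RF) if $\E_u[\varphi(\xi)]=V(u)$ for all $u\in U$. That paper constructs RFs for many infinitely divisible (i.d.) families, and in general they look nothing like $V$. The exception is its Table 1, which lists the families of \cite{Morris82} with quadratic VF $V(u)=\alpha_0+\alpha_1u+\alpha_2u^2$ (we allow $\alpha_2=0$). There $\varphi=V/(1+\alpha_2)$; see also \cite{Morris83}. Thus, apart from the Bernoulli family, they satisfy
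\begin{equation}\label{eq:B}
\E_u[V(\xi)]=c\,V(u)\quad\text{for all }u\in U
\end{equation}
with a constant $c>0$. For the binomial family with $n$ trials, $1/c=n/(n-1)$ is Bessel's correction.

\begin{question}
If the RF of a NEF is a constant multiple of its VF, must the VF be quadratic?
\end{question}

We have not found this question in the literature. The classical characterization of the quadratic families by \cite{LL} assumes that an unbiased estimator of the variance is a quadratic polynomial, whereas \eqref{eq:B} prescribes no functional form. The closest work is the comparison of unbiased and maximum likelihood estimators of the generalized variance by \cite{KP}, in which coincidence of the two estimators, our case $c=1$, is associated with the Poisson and Gaussian families; see also \cite{Hassairi} and \cite{KM}.

The answer is governed by the following constant. Let $a_*$ be the largest $a>0$ for which
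\begin{equation}\label{eq:astar}
\Gamma(a+2+it)=a^{2+it}\,\Gamma(a)\quad\text{for some }t\in\R,
\end{equation}
and put $c_*=1+1/a_*$. Numerically $a_*\approx0.231$, with $t\approx2.75$, and $c_*\approx5.32$. These values are not used in the proofs. We also need a mild condition, which holds for all polynomial, power and algebraic VFs:
\begin{equation}\label{eq:L}
V(u)/u^2\text{ has a limit in }[0,\infty]\text{ at each infinite end of }U.\tag{L}
\end{equation}

We show that under \eqref{eq:L} the answer is yes for all $c<c_*$ (Theorem~\ref{thm:rigid}) and no for all $c>c_*$ (Theorem~\ref{thm:exist}). For $c$ below an absolute constant $c_0>1$ the answer is yes without \eqref{eq:L}. The counterexamples are deformations of the negative binomial family with shape parameter $a<a_*$.

Section~\ref{sec:prelim} turns \eqref{eq:B} into a Liouville problem, and Section~\ref{sec:const} shows that $a_*$ exists. Sections~\ref{sec:rigid} and~\ref{sec:exist} prove the two theorems. Section~\ref{sec:app} treats samples of any size.

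\section{Preliminaries on NEFs and harmonic functions}\label{sec:prelim}

Let $\mc F$ have basis $\beta$, Laplace transform $L$ and cumulant function $\kappa=\log L$, and let $K$ be the closed convex hull of the support of $\beta$. So that $V(\xi)$ is defined, all NEFs below are \emph{steep}, i.e., $U$ is the interior of $K$. At a finite endpoint $x_0$ of $K$ we put $V(x_0)=0$. This extension is continuous, since $\E_u[(\xi-x_0)^2]\to0$ as $u\to x_0$. Property \eqref{eq:B} is invariant under affine maps of $\xi$, so statements about the end $+\infty$ apply to $-\infty$ by reflection. The letter $C$ denotes constants that may change from line to line.

Write $Pf(u)=\E_u[f(\xi)]$; this is an exponential operator in the sense of \cite{IM}. Call a continuous function $q$ on $K$ \emph{harmonic} if it is integrable under every member of $\mc F$ and $Pq=q$ on $U$. Harmonic functions are real analytic on $U$, and affine functions are harmonic. Since $P(x^2)=u^2+V$, for $c\ne1$ property \eqref{eq:B} says that
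\begin{equation}\label{eq:q}
q(x)=x^2-aV(x)\ \text{ is harmonic, where }a=1/(c-1).
\end{equation}
The question is whether this $q$ must be affine.

\begin{lemma}\label{lem:max}
(a) A harmonic function that attains its maximum or minimum over $K$ at a point of $U$ is constant. If $U$ is bounded, every harmonic function is affine.

(b) Let $\sup U=\infty$ and $R\in U$, and let $f$ be continuous on $K$ and integrable under every member of $\mc F$. Then $\E_u[\,|f(\xi)|\mid\xi\le R\,]$ is bounded for $u\ge R$.

(c) If $\sup U=\infty$, no harmonic $q$ satisfies $|q(x)|/x\to\infty$ as $x\to\infty$.
\end{lemma}

\begin{proof}
(a) Such a function $q$ is constant $\beta$-almost everywhere, so $q=Pq$ is constant. If $U$ is bounded, apply this after subtracting the affine function that agrees with $q$ at both endpoints.

(b) Take for $\beta$ the member with mean $R$, so that $u\ge R$ corresponds to $\theta\ge0$. Choose $R'<R$ with $\beta([R',R])>0$. Then $f$ is bounded on $K\cap[R',R]$, and
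\[
\int_{x<R'}|f|e^{\theta x}\,d\beta\Big/\int_{x\le R}e^{\theta x}\,d\beta\le\int|f|\,d\beta\Big/\beta([R',R]).
\]

(c) We may assume $q(x)/x\to+\infty$. For $N>0$, the function $q(x)-Nx$ attains its minimum $m_N$ over $[R,\infty)$ at some $u_N$, and $m_N\le q(R+1)-N(R+1)$. By (b), for large $N$,
\[
\E_{u_N}[\,q(\xi)-N\xi\mid\xi\le R\,]\ge-C-NR>m_N.
\]
So $\E_{u_N}[q(\xi)-N\xi]>m_N=q(u_N)-Nu_N$, a contradiction.
\end{proof}

Applying (c) to \eqref{eq:q}, we see that \eqref{eq:B} with $c>1$ implies
\begin{equation}\label{eq:sandwich}
\liminf V(u)/u^2\le c-1\le\limsup V(u)/u^2\quad\text{at each infinite end of }U.
\end{equation}

\begin{lemma}\label{lem:convex}
If \eqref{eq:B} holds with $c\ge1$, then $V$ is convex.
\end{lemma}

\begin{proof}
It is classical that $P$ preserves convexity \citep{Karlin}, and we recall why. We have
\[
(Pf)''(u)=V(u)^{-2}\,\E_u[f(\xi)p_u(\xi)],\qquad p_u(x)=(x-u)^2-V'(u)(x-u)-V(u).
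\]
The polynomial $p_u$ is orthogonal to the affine functions, so its two zeros lie in $K$. If $f$ is convex and $l$ is its chord through these zeros, then $(f-l)p_u\ge0$, whence $(Pf)''\ge0$.

Now let $f_0=x^2$ and $f_k=x^2+(1+c+\dots+c^{k-1})V$. Then $Pf_k=f_{k+1}$, so every $f_k$ is convex. Divide by $1+c+\dots+c^{k-1}$ and let $k\to\infty$.
\end{proof}

The first part of the next lemma is a form of the convergence theorem of \cite{Mora}.

\begin{lemma}\label{lem:limit}
Let the VFs $V_k$ of NEFs $\mc F_k$ converge, locally uniformly on an open interval $I$, to the VF of a NEF $\mc F_\infty$.

(a) All derivatives of $V_k$ converge locally uniformly on $I$. For $u\in I$, the members with mean $u$ converge weakly and with all moments.

(b) Suppose $\mc F_\infty$ is a normal or gamma family and $I$ is its mean domain. Let $h_k$ be harmonic for $\mc F_k$, with $|h_k(x)|\le C(1+x^2)+\varepsilon_k(x)$, where $\varepsilon_k\ge0$ and $P_k\varepsilon_k(u)\to0$ for each $u\in I$. Then a subsequence of $h_k$ converges with all derivatives, locally uniformly on $I$, to a function $h=O(1+x^2)$ with $P_\infty h=h$.
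\end{lemma}

\begin{proof}
Take for $\beta_k$ the member with mean $u_0\in I$. The natural parameter is $\theta_k(u)=\int_{u_0}^u dv/V_k(v)$, and $\kappa_k(\theta_k(u))=\int_{u_0}^u v\,dv/V_k(v)$. So $L_k\to L_\infty$ on $\theta_\infty(I)$, and by Vitali's theorem locally uniformly on the strip $\theta_\infty(I)+i\R$. This gives (a).

The holomorphic functions $N_k(\theta)=\int h_ke^{\theta x}\,d\beta_k$ are locally bounded on the same strip, because $P_k|h_k|(u)$ is bounded in $k$ for each $u\in I$. Since $h_k=(N_k/L_k)\circ\theta_k$, Montel's theorem gives the subsequence, and $|h|\le C\,P_\infty(1+x^2)$. The limit laws are concentrated on $I$, and the bound on $h_k$ gives uniform integrability. So $P_kh_k(u)\to P_\infty h(u)$.
\end{proof}

\section{The critical constant}\label{sec:const}

Let $Z$ be a gamma variable with shape $a>0$ and mean $1$. For the gamma family with VF $u^2/a$, the operator $P$ is
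\[
Gf(x)=\E[f(xZ)],\qquad\text{and}\qquad G(x^s)=M_a(s)x^s,\quad M_a(s)=\frac{\Gamma(a+s)}{a^s\Gamma(a)}\quad(\Re s>-a).
\]
So $x^s$ is fixed by $G$ when $M_a(s)=1$. We need to know when such a power grows faster than $x$ but slower than $x^2$.

\begin{proposition}\label{prop:roots}
The number $a_*$ in \eqref{eq:astar} exists and lies in $(0,1)$. The equation $M_a(s)=1$ has a root with $1<\Re s<2$ if and only if $a<a_*$, and such a root is not real. Its only root with $0<\Re s\le1$ is the simple root $s=1$.
\end{proposition}

\begin{proof}
If $0<\Re s\le1$ and $s\ne1$, then $|M_a(s)|=|\E[Z^s]|<1$. Let $g=\log M_a$, taken real on the real axis. Then $g'(s)=\psi(a+s)-\log a$, where $\psi=\Gamma'/\Gamma$. We have $\psi(a+1)>\log a$ and
\begin{equation}\label{eq:psi}
\psi(x+it)-\psi(x)=\sum_{n\ge0}\frac{t^2/(x+n)+it}{(x+n)^2+t^2}.
\end{equation}
So $g'(\sigma)>0$ for $\sigma\ge1$, and $g'(\sigma+it)$ lies in the open first quadrant for $\sigma\ge1$, $t>0$. In this region $\Im g$ increases in both variables, while $\Re g$ increases in $\sigma$ and decreases to $-\infty$ in $t$. Hence $\{\Re g=0\}$ is the graph of a continuous increasing function $t(\sigma)$ with $t(1)=0$, along which $\Im g$ increases from $0$. Put $t=t(2)$ and $\Omega(a)=\Im g(2+it)$. There is a root with $1<\Re s<2$ iff $\Omega(a)>2\pi$, and one with $\Re s=2$ iff $\Omega(a)\in2\pi\mathbb Z$. It remains to show that $\Omega<2\pi$ on $[1,\infty)$ and that $\Omega$ decreases strictly from $+\infty$ on $(0,1]$.

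Let $b_n=a+2+n$. The equation $|M_a(2+it)|=1$ reads
\begin{equation}\label{eq:prod}
\prod_{n\ge0}(1+t^2/b_n^2)=(1+1/a)^2.
\end{equation}
Together with \eqref{eq:psi} and $x/(1+x)<\log(1+x)$, this gives
\[
\Delta:=\Re\psi(a+2+it)-\psi(a+2)<\frac{2\log(1+1/a)}{a+2}.
\]
Since $\Omega(a)=\int_0^t\Re g'(2+iy)\,dy$, we also have
\begin{equation}\label{eq:Omega}
t\,[\psi(a+2)-\log a]\le\Omega(a)\le t\,[\psi(a+2)-\log a+\Delta].
\end{equation}

\textbf{Case 1}: $a\ge1$. By \eqref{eq:prod}, $t^2/(a+2)\le t^2\sum b_n^{-2}\le3/a$, so $t\le3$. As $\psi(x)<\log x$, \eqref{eq:Omega} gives $\Omega(a)\le3\log3+2\log2<2\pi$.

\textbf{Case 2}: $a\le1$. At $s=2+it$ we have $\partial_ag=\psi(a+s)-\psi(a)-s/a$, so
\[
\Re\,\partial_ag=\Delta-\frac1{a(a+1)}<0,\qquad
\Im\,\partial_ag=t\Big(\sum_{n\ge0}\frac1{b_n^2+t^2}-\frac1a\Big)<0.
\]
The first inequality uses $2a(a+1)\log(1+1/a)\le2a+1\le a+2$. Differentiate $g(2+it)=i\Omega$ in $a$, multiply by $\overline{g'}$ and take real parts. This gives $\Omega'(a)\,\Im g'=\Re(\overline{g'}\,\partial_ag)<0$. Finally, as $a\to0$ we have $t\to\infty$ by \eqref{eq:prod}, and $\Omega(a)\to\infty$ by \eqref{eq:Omega}.
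\end{proof}

\section{Characterization of quadratic VFs below the critical constant}\label{sec:rigid}

\begin{theorem}\label{thm:rigid}
There is an absolute constant $c_0>1$ such that a steep NEF satisfying \eqref{eq:B} has a quadratic VF in each of the following cases:
\begin{itemize}
\item[(i)] $c<c_0$, or $U$ is bounded;
\item[(ii)] $c<c_*$ and \eqref{eq:L} holds;
\item[(iii)] $c=c_*$ and $V(u)=(c-1)u^2+O(|u|^{2-\delta})$ at each infinite end of $U$, for some $\delta>0$;
\item[(iv)] \eqref{eq:L} holds and $V''-2(c-1)$ does not change sign near any infinite end of $U$.
\end{itemize}
\end{theorem}

By (iv), a VF that is algebraic or a power satisfies \eqref{eq:B} only if it is quadratic, whatever $c$ is. The proof rests on two propositions. Both rescale the family near an infinite end, with a gamma limit in the first (as in \citealp{JMT}) and a normal limit in the second.

\subsection{A Liouville theorem}

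We use Theorem 146 of \cite{Titchmarsh}, which reads as follows. Let $0<r<r'$, $e^{r'|t|}k\in L^1(\R)$, $e^{-r|t|}F\in L^2(\R)$ and $F=k*F$. Then $F$ is a finite linear combination of functions $t^je^{st}$, where $|\Re s|\le r$ and $s$ is a zero of $1-\int k(t)e^{-st}dt$ of multiplicity greater than $j$.

Substitute $x=e^t$ and remove a power of $x$. Since $M_a-1$ has finitely many zeros in each closed vertical strip of the right half-plane, we obtain, for $\sigma>1$ and continuous $f$:
\begin{equation}\label{eq:T}
\begin{gathered}
\text{if }Gf=f,\quad|f(x)|\le\max(x^{1/2},x^\sigma),\quad\text{and }M_a(s)\ne1\text{ for }1<\Re s\le\sigma,\\
\text{then }f\text{ is a multiple of }x.
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:liouville}
Let $U$ be unbounded, with $V(u)/u^2\to1/a\in(0,\infty)$ at each infinite end. Let $q$ be harmonic with $q(x)=o(|x|^\sigma)$ as $|x|\to\infty$, where $1<\sigma\le2$. Suppose that $M_a(s)\ne1$ for $1<\Re s\le\sigma$, or that $q''$ does not change sign near any infinite end. Then $q$ is affine.
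\end{proposition}

\begin{proof}
We first show that $q''(x)=O(|x|^{-3/2})$ at each infinite end, say at $+\infty$. Fix $R\ge1$ in $U$. As $r\to\infty$, the VF $V(rx)/r^2$ of $\xi/r$ tends to $x^2/a$ locally uniformly on $(0,\infty)$. Lemma~\ref{lem:limit}(b) applies to $r^{-\sigma}q(rx)$, the part with $rx\le R$ being controlled by Lemma~\ref{lem:max}(b). The limit is $0$, so $q''(r)=o(r^{\sigma-2})$.

Suppose $x^{3/2}q''(x)$ is unbounded on $[R,\infty)$. We choose scales in the manner of P\'olya peaks. Let $r_k$ be a point where
\[
\frac{|q''(x)|}{x^{-3/2}+k^{-1}x^{\sigma-2}}
\]
attains its maximum over $[R,\infty)$. These maxima tend to infinity. Hence $r_k\to\infty$, and $D_k=r_k^2q''(r_k)$ satisfies $|D_k|\to\infty$. The function
\[
h_k(x)=\big[q(r_kx)-q(r_k)-r_kq'(r_k)(x-1)\big]/D_k
\]
is harmonic for the family of $\xi/r_k$, with $h_k(1)=h_k'(1)=0$ and $h_k''(1)=1$. By the choice of $r_k$,
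\begin{equation}\label{eq:peak}
|h_k''(x)|\le\max(x^{-3/2},x^{\sigma-2})\quad\text{for }x\ge R/r_k.
\end{equation}
So $|h_k(x)|\le2(1+x^2)$ for $x\ge R/r_k$, and $|h_k'(R/r_k)|\le2r_k^{1/2}$. For $y=r_kx<R$ it follows that
\[
|h_k(x)|\le2+2r_k^{-1/2}|y-R|+|D_k|^{-1}\,|q(y)-q(R)-q'(R)(y-R)|.
\]
By Lemma~\ref{lem:max}(b), the last two terms, restricted to $y<R$, can serve as $\varepsilon_k$ in Lemma~\ref{lem:limit}(b). We obtain $h$ on $(0,\infty)$ with $Gh=h$, $h''(1)=1$ and the bound \eqref{eq:peak}.

The function $x^2h''(x)$ is also fixed by $G$. Under the first hypothesis, \eqref{eq:T} gives $h''(x)=1/x$. Under the second, $h''\ge0$. In both cases $h$ is convex and not affine, so $Gh>h$ by Jensen's inequality. This contradiction proves the bound on $q''$. Hence
\[
q(x)=A_\pm x+O(|x|^{1/2})\quad\text{at each infinite end }\pm\infty.
\]

\textbf{Case 1}: $K$ is a half-line, say $[0,\infty)$. Let $f=\pm(q-q(0)-A_+x)$ and $\eta>0$. The function $f-\eta x^{3/4}$ attains its maximum. It cannot do so at $u>0$, because $P(x^{3/4})(u)<u^{3/4}$. So $f\le\eta x^{3/4}$. Letting $\eta\to0$ for both signs shows that $q$ is affine.

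\textbf{Case 2}: $K=\R$. If $A_+\ne A_-$, then $q-\frac12(A_++A_-)x$ has the same infinite limit at both ends, which contradicts Lemma~\ref{lem:max}(a). So $f=q-A_+x$ is $O(|x|^{1/2})$. By Lemma~\ref{lem:limit}(a), $\E_u|\xi/u|^{3/4}\to M_a(3/4)<1$ as $|u|\to\infty$. Hence $f-\eta|x|^{3/4}$ attains its maximum in a compact interval that does not depend on $\eta$. Letting $\eta\to0$, we see that $f$ attains its maximum there. So $f$ is constant.
\end{proof}

\subsection{Removing condition (L) for $c$ near 1}

\begin{proposition}\label{prop:near}
There is $c_0\in(1,c_*]$ such that \eqref{eq:B} with $1<c<c_0$ implies \eqref{eq:L}.
\end{proposition}

\begin{proof}
Otherwise there are NEFs satisfying \eqref{eq:B} with $c_k=1+\lambda_k$, $\lambda_k\downarrow0$, such that $V_k(u)/u^2$ has no limit at the end $+\infty$. By Lemma~\ref{lem:convex} and \eqref{eq:sandwich}, $V_k$ is convex and increases to infinity on some $[R_k,\infty)$. The skewness $\gamma_k=V_k'/\sqrt{V_k}=2(\sqrt{V_k})'$ satisfies $\liminf_{u\to\infty}\gamma_k(u)\le2\sqrt{\lambda_k}$, again by \eqref{eq:sandwich}. Given $r_k>R_k$, put
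\[
\ell_k=\sqrt{V_k(r_k)},\qquad v_k(y)=V_k(r_k+\ell_ky)/\ell_k^2.
\]
Then $v_k$ is the VF of the family of $(\xi-r_k)/\ell_k$, with $v_k(0)=1$, $v_k'(0)=\gamma_k(r_k)$ and $v_k''(0)=V_k''(r_k)$.

\textbf{Step 1}: $\limsup_{u\to\infty}\gamma_k(u)\to0$ as $k\to\infty$. If not, there is $\eta\in(0,1)$ such that, along a subsequence, $\gamma_k$ crosses the level $\eta$ upwards at arbitrarily large points. Choose such a point $r_k$ with $V_k(r_k)\ge2V_k(R_k)$. The inequality $\gamma_k'(r_k)\ge0$ means $v_k''(0)\ge\eta^2/2$.

Convexity gives $\ell_k^2/2\le\eta\ell_k(r_k-R_k)$, so $r_k-\ell_k/2\ge R_k$. Therefore $\frac12\le1+\eta y\le v_k(y)\le1$ on $[-\frac12,0]$. Let $Y_k$ follow the member of the rescaled family with mean $0$ and variance $1$. Then
\[
\theta^2/4\le\log\E[e^{\theta Y_k}]\le\theta^2/2\quad\text{for }-\tfrac12\le\theta\le0.
\]
Along a further subsequence $Y_k\to Y$ in law. By uniform integrability $\E[Y]=0$ and $\E[e^{-Y/4}]>1$. So $Y$ charges both $(y_0,\infty)$ and $(-\infty,-y_0)$ for some $y_0\in(0,\frac12)$.

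The function $d_k(y)=v_k(y)-1-\eta y$ is convex and nonnegative, $d_k(0)=0$, and $\E[d_k(Y_k)]=\lambda_k\to0$ by \eqref{eq:B}. Hence $d_k(\pm y_0)\to0$. So $v_k$ converges uniformly on $(-y_0,y_0)$ to $1+\eta y$, the VF of an affine image of the Poisson family. Lemma~\ref{lem:limit}(a) gives $v_k''(0)\to0$, a contradiction.

\textbf{Step 2}. After enlarging $R_k$, we have $0\le\gamma_k\le\eta_k$ on $[R_k,\infty)$, where $0<\eta_k\to0$. Whenever $r_k$ is large enough, $\ell_k\le\eta_k(r_k-R_k)$, and so $|\sqrt{v_k(y)}-1|\le\eta_k|y|$ for $y\ge-1/\eta_k$. For every such choice of the $r_k$ we thus have $v_k\to1$ locally uniformly on $\R$, and $V_k''(r_k)\to0$ by Lemma~\ref{lem:limit}(a).

Let $q_k=x^2-V_k/\lambda_k$ and $\Lambda_k=\limsup_{x\to\infty}|q_k''(x)|$. By the preceding paragraph $\Lambda_k<\infty$ for large $k$. Also $\Lambda_k>0$, since $V_k(u)/u^2$ has no limit. Enlarge $R_k$ so that $|q_k''|\le2\Lambda_k$ on $[R_k,\infty)$, and take $r_k$ large with $|q_k''(r_k)|\ge\Lambda_k/2$. With $x=r_k+\ell_ky$, the function
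\[
h_k(y)=\frac{q_k(x)-q_k(r_k)-q_k'(r_k)(x-r_k)}{\ell_k^2\,q_k''(r_k)}
\]
is harmonic for the rescaled family, and $|h_k(y)|\le2y^2+\varepsilon_k(y)$, where
\[
\varepsilon_k(y)=2\Lambda_k^{-1}\ell_k^{-2}\,|q_k(x)-q_k(R_k)-q_k'(R_k)(x-R_k)|\,1_{\{x\le R_k\}}.
\]
By Lemma~\ref{lem:max}(b), we can take $r_k$ so large that $P_k\varepsilon_k\le1/k$ on $[-1/\eta_k,\infty)$. Lemma~\ref{lem:limit}(b) now gives $h=O(1+y^2)$ with $h''(0)=1$ that equals its convolution with the standard normal density. Its Fourier transform satisfies $(1-e^{-t^2/2})\hat h=0$, so $t^2\hat h=0$ and $h''=0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
If $c=1$, then $V$ is harmonic and convex. Subtracting a tangent and using Lemma~\ref{lem:max}(a) shows that $V$ is affine. Let $c\ne1$, and let $q$ be as in \eqref{eq:q}. If $U$ is bounded, $q$ is affine by Lemma~\ref{lem:max}(a). If $c<1$, then $q\ge x^2$, so $U$ is bounded by Lemma~\ref{lem:max}(c).

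It remains to consider $c>1$ and $U$ unbounded. By Proposition~\ref{prop:near}, case (i) reduces to (ii). In cases (ii)--(iv), \eqref{eq:L} and \eqref{eq:sandwich} give $V(u)/u^2\to1/a$ and $q=o(x^2)$. In (ii) we have $a>a_*$, so $M_a(s)\ne1$ for $1<\Re s\le2$. In (iii) there is no root with $1<\Re s<2$, and $q=o(|x|^\sigma)$ for some $\sigma\in(1,2)$. In (iv), $q''$ does not change sign near the infinite ends. In each case $q$ is affine by Proposition~\ref{prop:liouville}.
\end{proof}

\section{Non-quadratic families above the critical constant}\label{sec:exist}

\begin{theorem}\label{thm:exist}
For every $c>c_*$ there are $\delta>0$ and a continuum of steep i.d.\ NEFs with support $\N=\{0,1,\dots\}$ whose RF is $V/c$, whose VF is not a polynomial, and for which $V(u)=(c-1)u^2+O(u^{2-\delta})$ as $u\to\infty$.
\end{theorem}

We deform the negative binomial family with VF $V_0(u)=u+u^2/a$, where $a=1/(c-1)<a_*<1$. By Proposition~\ref{prop:roots} there is a non-real root $s_0$ of $M_a(s)=1$ with $1<\Re s_0<2$. Fix $\sigma=2-\delta\in(\Re s_0,2)$ such that no root has real part $\sigma$. We first write \eqref{eq:B} as an equation in a Banach space, and then study its linearization.

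\subsection{An equation for the L\'evy measure}

Let $\mc A_r$ be the space of power series $f=\sum f_nz^n$ with $\|f\|=\sup(1+n)^{-r}|f_n|<\infty$. Splitting convolution sums at $n/2$ gives the bounded products
\begin{equation}\label{eq:conv}
\mc A_r\mc A_{r'}\subset\mc A_{r+r'+1}\quad(r,r'>-1),\qquad\mc A_{-1-\delta}\,\mc A_r\subset\mc A_r\quad(r\ge-1-\delta).
\end{equation}
For $f\in\mc A_r$ with $r>-1$ we also have $|f^{(j)}(z)|\le C\|f\|(1-|z|)^{-r-1-j}$. We use the spaces
\begin{gather*}
\mc E=\{e\in\mc A_{-\delta}:e(0)=0\},\qquad\mc W=\{w\in\mc A_{1-\delta}:w(0)=0\},\\
\mc B=\Big\{(b_n)_{n\ge0}:\ b_0=0,\ \|b\|=\sup_{n\ge1}n^{\delta-1}|b_n-b_{n-1}|<\infty\Big\}.
\end{gather*}
For $e\in\mc E$ put
\[
H_e(z)=\exp\sum_{n\ge1}\frac{e_nz^n}{n},\qquad L_e(z)=(1-z)^{-a}H_e(z),\qquad\mu_e(z)=\frac{zL_e'(z)}{L_e(z)}=\frac{az}{1-z}+e(z).
\]
Suppose $e$ is real and $\|e\|<a/2$. Then the coefficients $\beta_n(e)$ of $L_e$ are positive. They generate an i.d.\ NEF $\mc F_e$ on $\N$, whose member with parameter $z\in(0,1)$ has L\'evy weights $(a+e_n)z^n/n$ and mean $\mu_e(z)$. Its mean domain is $(0,\infty)$. Its VF $V_e$ satisfies $V_e(\mu_e)=z\mu_e'$, so
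\begin{equation}\label{eq:W}
(V_e-V_0)\circ\mu_e=W(e):=Te-\frac{e^2}{a},\qquad Te=ze'-\frac{1+z}{1-z}\,e.
\end{equation}
By \eqref{eq:conv}, $W$ is a continuous quadratic map from $\mc E$ to $\mc W$.

Let $P_e$ be the operator of $\mc F_e$. Since $P_eV_0=V_0+V_e/a$, we have
\[
cV_e-P_eV_e=(I-P_e)(V_e-V_0).
\]
Let $z_u(e)$ solve $\mu_e(z)=u$, with $z_0(e)=0$, and define
\[
(S_ew)_n=w(z_n(e)),\qquad(J_eb)(z)=L_e(z)^{-1}\sum_{n\ge0}b_n\beta_n(e)z^n.
\]
Then $\mc F_e$ satisfies \eqref{eq:B} if and only if
\begin{equation}\label{eq:Phi}
\Phi(e):=(I-J_eS_e)W(e)=0.
\end{equation}

\begin{lemma}\label{lem:holo}
$\Phi$ extends to a holomorphic map from a ball about $0$ in the complex space $\mc E$ into $\mc W$, and $\Phi'(0)=(I-J_0S_0)T$.
\end{lemma}

\begin{proof}
We show that $S_e:\mc W\to\mc B$ and $J_e:\mc B\to\mc W$ are bounded uniformly for small complex $e$.

For real $u\ge1$ let $\zeta=u/(u+a)$, and consider the disc $|z-\zeta|\le(1-\zeta)/2$. On its boundary
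\[
|\mu_0(z)-u|\ge\tfrac a3(1-\zeta)^{-1},\qquad|e(z)|\le C\|e\|(1-\zeta)^{\delta-1}.
\]
By Rouch\'e's theorem, if $\|e\|$ is below a bound independent of $u$, then $\mu_e(z)=u$ has exactly one root $z_u(e)$ in the disc. It is holomorphic in $e$, smooth in $u$, and real for real $e$. On the disc we have $|\mu_e'|\ge\frac a3(1-\zeta)^{-2}$ for small $e$, and $|w'|\le C\|w\|(1-\zeta)^{\delta-3}$. Therefore
\begin{equation}\label{eq:S}
|w(z_1(e))|\le C\|w\|,\qquad\Big|\frac{d}{du}w(z_u(e))\Big|\le C\|w\|u^{1-\delta}\quad(u\ge1).
\end{equation}
This bounds $S_e$.

By \eqref{eq:conv}, $H_e=\sum H_kz^k$ and $1/H_e$ are bounded in the algebra $\mc A_{-1-\delta}$. Write
\[
(1-z)^{-a}=\sum p_nz^n\in\mc A_{a-1},\qquad(1-z)^a=\sum\tilde p_nz^n\in\mc A_{-a-1}.
\]
The sum $\sum_{j=k}^np_{j-k}\tilde p_{n-j}$ is $1$ for $k=n$ and $0$ for $k<n$. So the $n$th coefficient of $H_e\cdot J_eb$ is
\[
b_nH_n+\sum_{k\le n}H_k\sum_{j=k}^n(b_j-b_n)\,p_{j-k}\,\tilde p_{n-j}.
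\]
Here $|b_j-b_n|\le\|b\|n^{1-\delta}(n-j)$, and $\sum_{j=k}^n(1+j-k)^{a-1}(1+n-j)^{-a}\le C$ because $0<a<1$. Thus the coefficient is at most $C\|b\|n^{1-\delta}$ in modulus. Multiplying by $1/H_e$ and using \eqref{eq:conv} bounds $J_e$.

So $\Phi$ is bounded on a ball, and each coefficient of $\Phi(e)$ is holomorphic in $e$. Since $\mc W$ has a weighted supremum norm, Cauchy's estimates hold uniformly over the weighted coefficients, and $\Phi$ is holomorphic. Its derivative at $0$ is found coefficientwise from $W(0)=0$ and $W'(0)=T$.
\end{proof}

\subsection{The linearized equation}

\begin{lemma}\label{lem:T}
$T$ is an isomorphism from $\mc E$ onto $\mc W_2=\{w\in\mc W:w_1=0\}$.
\end{lemma}

\begin{proof}
With $m_n=e_1+\dots+e_n$ and $m_0=0$, the equation $Te=w$ reads
\[
w_n=(n-1)e_n-2m_{n-1}=(n-1)m_n-(n+1)m_{n-1}\qquad(n\ge1).
\]
So $w_1=0$, and the only solution with $m_n=o(n^2)$ is $m_n=-n(n+1)\sum_{k>n}w_k/(k^3-k)$ for $n\ge1$. It satisfies $|m_n|\le C\|w\|n^{1-\delta}$. The first equality then gives $|e_n|\le C\|w\|n^{-\delta}$.
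\end{proof}

\begin{lemma}\label{lem:lin}
On the real space $\mc W$, the operator $I-J_0S_0$ has a bounded right inverse. Its kernel contains $\mu_0$ and has dimension at least $3$.
\end{lemma}

\begin{proof}
On $\mc B$, the operator $S_0J_0$ is $P_0$ restricted to integer means, with $(P_0b)_0=0$. Recall that the negative binomial law with mean $u$ is that of a Poisson variable with random mean $uZ$. This has two consequences.

First, let $\mc X\subset\mc B$ be the space of sequences with $b_0=0$ and finite norm $\sup_{n\ge1} n^{\delta-1}|b_n|$. By Jensen's inequality, $\E_n[\xi^{1-\delta}]\le M_a(1-\delta)\,n^{1-\delta}$, and $M_a(1-\delta)<1$. So $I-P_0$ is invertible on $\mc X$.

Second, for $1<\rho\le\sigma$ let $\mc C_\rho$ be the Banach space of $f\in C^2(0,\infty)$ with $x^{j-\rho}f^{(j)}(x)$ bounded for $j=0,1,2$, and set $f(0)=0$. Restriction to $\N$ maps $\mc C_\rho$ into $\mc B$. Treating $y\ge x/2$ and $0\le y<x/2$ separately, we get
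\[
|f(y)-f(x)-f'(x)(y-x)|\le C\|f\|x^{\rho-2}(y-x)^2.
\]
Take $x=uZ$ and let $y$ be Poisson with mean $x$. This gives $|P_0f(u)-Gf(u)|\le C\|f\|u^{\rho-1}$, so the restriction of $P_0f-Gf$ to $\N$ lies in $\mc X$. Hence
\[
Qf=f+\big((I-P_0)|_{\mc X}\big)^{-1}(P_0f-Gf)
\]
defines a bounded operator $Q:\mc C_\rho\to\mc B$ such that, on $\N$,
\begin{equation}\label{eq:Q}
(I-P_0)Qf=(I-G)f,\qquad(Qf)_n=f(n)+O(n^{1-\delta}).
\end{equation}

The operator $I-G$ is invertible on $\mc C_\sigma$. Indeed, the substitution $f(x)=x^\sigma F(\log x)$ turns $G$ into convolution with a real $L^1$ kernel whose Fourier transform takes the values $M_a(\sigma+it)\ne1$. By Wiener's lemma, the inverse of $I-G$ is the identity plus convolution with a real $L^1$ kernel.

Fix a smooth $\chi$ with $\chi=0$ on $(0,\frac12]$ and $\chi=1$ on $[1,\infty)$. For $w\in\mc W$, the function $f_w(u)=\chi(u)\,w(u/(u+a))$ lies in $\mc C_\sigma$ and restricts to $S_0w$ on $\N$. By \eqref{eq:Q}, $b=Q(I-G)^{-1}f_w$ satisfies $b-S_0J_0b=S_0w$. Therefore $S_0(w+J_0b)=b$, and
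\[
(I-J_0S_0)(w+J_0b)=w.
\]
This gives the bounded right inverse.

Finally, $G$ fixes $x^{s_0}$. By \eqref{eq:Q}, $P_0$ fixes $Q(\Re x^{s_0})$ and $Q(\Im x^{s_0})$, and it also fixes the sequence $(n)_{n\ge0}$. These three sequences are linearly independent, because $\Re s_0>1$ and $\Im s_0\ne0$. The operator $J_0$ maps the fixed points of $S_0J_0$ injectively into the kernel of $I-J_0S_0$, and it maps $(n)_{n\ge0}$ to $\mu_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
We have $\mc W=\mc W_2\oplus\R\mu_0$. By Lemmas~\ref{lem:holo}--\ref{lem:lin}, $\Phi'(0)$ has a bounded right inverse and a kernel of dimension at least $2$. By the implicit function theorem, the real solutions of \eqref{eq:Phi} near $0$ form a manifold of dimension at least $2$. Each solution gives an i.d.\ NEF $\mc F_e$ with RF $V_e/c$. Distinct $e$ give distinct families, since $L_e(0)=1$ and $L_e$ has radius of convergence $1$.

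By \eqref{eq:W} and \eqref{eq:S}, $V_e-V_0=O(u^{2-\delta})$ as $u\to\infty$. Also $V_e-V_0=O(u^2)$ as $u\to0$, because $W(e)=O(z^2)$. If $V_e$ is a polynomial, these bounds force $V_e=V_0$, that is, $Te=e^2/a$. Lemma~\ref{lem:T} then gives $\|e\|\le C\|e\|^2$. So every small solution $e\ne0$ has a non-polynomial VF.
\end{proof}

\section{An application to bias correction}\label{sec:app}

Let $\bar\xi_n$ be the mean of $n$ independent observations from a steep NEF. The maximum likelihood estimator of the variance is $V(\bar\xi_n)$. For a quadratic VF it has expectation $(1+\alpha_2/n)V$.

\begin{corollary}
Fix $n\ge1$ and $c>0$ with $c\ne c_*$. There is a steep NEF satisfying \eqref{eq:L}, with a non-quadratic VF, in which $V(\bar\xi_n)/c$ is an unbiased estimator of the variance if and only if $c>c_*$.
\end{corollary}

\begin{proof}
The laws of $\bar\xi_n$ form a steep NEF with VF $V/n$, and unbiasedness is \eqref{eq:B} for that family. So Theorem~\ref{thm:rigid}(ii) applies when $c<c_*$. When $c>c_*$, take the $n$th convolution root of a family from Theorem~\ref{thm:exist}, which exists by infinite divisibility. Then $n\bar\xi_n$ satisfies \eqref{eq:B}, and hence so does $\bar\xi_n$.
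\end{proof}

Two points remain open. We do not know whether \eqref{eq:L} can be dropped for all $c<c_*$, that is, whether one can take $c_0=c_*$. At $c=c_*$ itself we have proved the characterization only under the hypotheses in parts (iii) and (iv) of Theorem~\ref{thm:rigid}.

\end{document}
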